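# A short proof of lexicographic smoothness for optimal-value functions of parameterized convex programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Song and Barton showed that the optimal-value function of a parameterized convex program with continuously differentiable data is lexicographically smooth, and that a sequence of linear programs yields its LD-derivatives. Their main hypotheses are the strong Slater conditions and uniqueness of the optimal solution. This article gives a short proof of their theorem, using only basic minimax theory and linear programming duality. Near the reference parameter, the optimal value is the value of a convex–concave game on fixed compact sets. The directional derivative of such a value is the value of another such game, so one lemma supplies the entire sequence of lexicographic differentiations. The same argument proves lexicographic smoothness when the solution set is only nonempty and compact, with saddle-point problems in place of the linear programs.

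**Keywords** Optimal-value functions · Lexicographic derivatives · Saddle points

**Mathematics Subject Classification** 49J52 · 90C25 · 90C31

## 1 Introduction

The subject of this article is the optimal-value function

$$
\phi(y):=\inf\{f(x,y): x\in X,\ g(x,y)\le 0,\ h(x,y)=0\},\tag{1}
$$

where the data are continuously differentiable and the program is convex for each fixed $y$. Since $\phi$ may have kinks, numerical methods involving it need a substitute for its gradient. The lexicographic directional derivative (LD-derivative) of Khan and Barton [7], built on work of Nesterov [11], is a convenient choice. It obeys an exact chain rule, and for scalar functions it furnishes elements of Clarke's generalized gradient. A recent survey of sensitivity analysis is given in [12].

The main theorem of Song and Barton [15, Theorem 2] concerns (1) under the strong Slater conditions, at a parameter $\bar y$ where the optimal solution is unique. It states that $\phi$ is lexicographically smooth at $\bar y$, and it expresses the LD-derivatives through linear programs (LPs). Their proof has four stages:

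- Lipschitz continuity is obtained from a stability theorem of Klatte and Kummer [8].
- Three lemmata establish boundedness and closedness of the primal and dual solution mappings.
- Arguments of Hogan [6] are adapted to give the directional derivative.
- The remaining derivatives are obtained from the LP sensitivity theory of Höffner et al. [5].

Other classical results can replace some of these stages. Gauvin and Dubeau [3] give Lipschitz continuity. Gol'shtein [4] gives a min–max formula for the directional derivative (see also [2, Theorem 4.24]), and Milgrom and Segal [9] give a brief derivation of that formula for inequality constraints on a compact decision set. This is the shortest established route known to us. It still requires checking compactness hypotheses at the parameters near $\bar y$, and it still treats the later derivatives by a separate argument.

In this article, all four stages are replaced by two lemmata, both proved in full. Lemma 1 shows that the values of compact convex–concave games form a class of locally Lipschitz functions that is closed under directional differentiation. Lemma 2 shows that $\phi$ belongs to this class near $\bar y$, using one estimate at $\bar y$ itself. The theorem follows by induction. The proof needs no stability theorem for feasible sets, no error bound, no implicit function theorem, and no LP sensitivity theory.

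Several ingredients are known. The derivative formula in Lemma 1 goes back to Mills [10] for matrix games. Its proof by comparing saddle points is classical [4, 9], and the term *derived game* is taken from [14]. Bounding multipliers by means of a Slater point is also classical, and is used in [9]. Restricting $x$ to a compact neighborhood of the solutions appears in [6, 15]. Successive optimization over nested solution sets appears, for one player, in [11] and [15, Sect. 3.3]. The contribution here is to truncate both variables at the outset and to observe that the derived game is again convex–concave, so that a single lemma can be iterated. This also removes the uniqueness hypothesis from the lexicographic smoothness assertion, an extension that we have not found in the literature.

Section 2 collects definitions and the textbook facts used. Section 3.1 contains the complete proof. Sections 3.2 and 3.3 recover the derivative formulas for the other two cases treated in [15].

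## 2 Preliminaries

### 2.1 Notation

All spaces are finite-dimensional, $\|\cdot\|$ is the Euclidean norm, and vector inequalities hold componentwise. The columns of a matrix $M$ are written $m_1,\dots,m_p$. The directional derivative of a function $v$ is

$$
v'(y;d):=\lim_{t\downarrow0}\frac{v(y+td)-v(y)}{t}.
$$

### 2.2 Lexicographic derivatives

**Definition 1** (from [7, 11]) Let $v$ be real-valued and Lipschitz continuous near $\bar y\in\mathbb R^{n_y}$. It is *lexicographically smooth (L-smooth)* at $\bar y$ if, for every $p$ and every $M\in\mathbb R^{n_y\times p}$, the functions

$$
v^{(0)}_{\bar y,M}:=v'(\bar y;\cdot),\qquad v^{(j)}_{\bar y,M}:=\big[v^{(j-1)}_{\bar y,M}\big]'(m_j;\cdot),\quad j=1,\dots,p,
$$

exist and are finite on $\mathbb R^{n_y}$. Its *LD-derivative* is then the row vector

$$
v'(\bar y;M):=\big[\,v^{(0)}_{\bar y,M}(m_1)\ \cdots\ v^{(p-1)}_{\bar y,M}(m_p)\,\big].
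$$

### 2.3 Saddle points and duality

A pair $(x,u)\in P\times Q$ is a *saddle point* of $F:P\times Q\to\mathbb R$ if

$$
F(x,u')\le F(x,u)\le F(x',u)\qquad\text{for all }x'\in P,\ u'\in Q.
$$

These pairs form the *saddle set*. The function $F$ is *convex–concave* if it is convex in $x$ and concave in $u$.

**Proposition 1** (from [13, Lemma 36.2 and Corollary 37.6.2])

(a) *If $F$ has a saddle point, then its saddle set is*

$$
\Big(\operatorname*{arg\,min}_{x\in P}\ \sup_{u\in Q}F\Big)\times\Big(\operatorname*{arg\,max}_{u\in Q}\ \inf_{x\in P}F\Big),
$$

*and $F$ equals $\inf_P\sup_QF$ throughout this set.*

(b) *If $P$ and $Q$ are nonempty, compact and convex, and $F$ is continuous and convex–concave, then $F$ has a saddle point.*

In case (b), the functions $\sup_QF$ and $-\inf_PF$ are continuous and convex, so both factors in (a) are compact and convex.

**Proposition 2** (LP duality, from [1, Theorem 4.4]) *If $\max\{\beta^T\eta:A^T\eta\le c\}$ has an optimal solution, then so does $\min\{c^Ts:As=\beta,\ s\ge0\}$, and the optimal values agree.*

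**Definition 2** A *game* on an open set $N\subset\mathbb R^{n_y}$ is a triple $(P,Q,H)$ such that

- $P$ and $Q$ are nonempty, compact and convex,
- $H:P\times N\times Q\to\mathbb R$ and its partial gradient $\nabla_yH$ are continuous, and
- $H(\cdot,y,\cdot)$ is convex–concave for each $y\in N$.

Its *value* is the function $v(y):=\min_{x\in P}\max_{u\in Q}H(x,y,u)$. Its *saddle points at $y$* are those of $H(\cdot,y,\cdot)$ on $P\times Q$.

## 3 Computing generalized derivatives

### 3.1 Partial convexity

We work under the following hypotheses on (1).

**Assumption 1** The set $X\subset\mathbb R^{n_x}$ is open and convex, and $N\subset\mathbb R^{n_y}$ is an open neighborhood of $\bar y$. Moreover:

- **A.1** The mapping $(f,g,h):X\times N\to\mathbb R\times\mathbb R^m\times\mathbb R^l$ is continuously differentiable.
- **A.2** For each $y\in N$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are convex, and $h(\cdot,y)$ is affine.
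- **A.3** The gradients of the affine functions $h_i(\cdot,\bar y)$ are linearly independent, and some $\xi\in X$ satisfies $g(\xi,\bar y)<0$ and $h(\xi,\bar y)=0$.
- **A.4** The set $S$ of optimal solutions at $\bar y$ is nonempty and compact.

These conditions follow from [15, Assumption 1]. That assumption additionally requires $S$ to be a singleton. At all nearby parameters, it also requires the Slater conditions, finiteness of $\phi$, and containment of the feasible sets in a common closed subset of $X$.

Write $u=(\lambda,\mu)$, let $U:=\{(\lambda,\mu)\in\mathbb R^m\times\mathbb R^l:\lambda\ge0\}$, and define the Lagrangian

$$
\ell(x,y,u):=f(x,y)+\lambda^Tg(x,y)+\mu^Th(x,y).
$$

For $x\in X$,

$$
\sup_{u\in U}\ell(x,y,u)=\begin{cases}f(x,y)&\text{if $x$ is feasible at $y$,}\\+\infty&\text{otherwise.}\end{cases}\tag{2}
$$

Let $\Lambda:=\operatorname*{arg\,max}_{u\in U}\inf_{x\in X}\ell(x,\bar y,u)$ be the set of dual solutions at $\bar y$.

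The first lemma shows that differentiating the value of a game gives the value of another game.

**Lemma 1** *Let $(P,Q,H)$ be a game on $N$ with value $v$, and let $P^*\times Q^*$ be its saddle set at $z\in N$.*

(a) *The function $v$ is Lipschitz continuous near $z$.*

(b) *If $y_k\to z$ and $(x_k,u_k)$ is a saddle point at $y_k$, then a subsequence of $(x_k,u_k)$ converges to a point of $P^*\times Q^*$.*

(c) *Put $\dot H(x,d,u):=\nabla_yH(x,z,u)^Td$. Then $(P^*,Q^*,\dot H)$ is a game on $\mathbb R^{n_y}$, called the derived game at $z$, and its value is $v'(z;\cdot)$.*

*Proof* (a) For a closed ball $B\subset N$ about $z$, the gradient $\nabla_yH$ is bounded on $P\times B\times Q$. The functions $H(x,\cdot,u)$ therefore share a Lipschitz constant on $B$, and taking maxima and minima preserves it.

(b) Use compactness of $P\times Q$, and pass to the limit in the saddle inequalities.

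(c) On $P^*\times Q^*$, the function $H(\cdot,z,\cdot)$ is the constant $v(z)$. Hence, on this set,

$$
\dot H(x,d,u)=\lim_{t\downarrow0}\frac{H(x,z+td,u)-v(z)}{t}
$$

is a pointwise limit of convex–concave functions, and so is convex–concave. Both $\dot H$ and $\nabla_d\dot H$ are continuous, so $(P^*,Q^*,\dot H)$ is a game.

Fix $d$, and let $(x^*,u^*)$ be a saddle point of this derived game at $d$. Given $t_k\downarrow0$, choose saddle points $(x_k,u_k)$ of the original game at $y_k:=z+t_kd$. By (b), after passing to a subsequence, $(x_k,u_k)\to(\tilde x,\tilde u)\in P^*\times Q^*$. The saddle inequalities for $(x_k,u_k)$ at $y_k$, and for $(x^*,u^*)$ at $z$, give

$$
H(x_k,y_k,u^*)-H(x_k,z,u^*)\ \le\ v(y_k)-v(z)\ \le\ H(x^*,y_k,u_k)-H(x^*,z,u_k).
$$

Divide by $t_k$. By the mean value theorem and continuity of $\nabla_yH$, the lower bound tends to $\dot H(\tilde x,d,u^*)$ and the upper bound tends to $\dot H(x^*,d,\tilde u)$. The choice of $(x^*,u^*)$ gives

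$$
\dot H(x^*,d,\tilde u)\le\dot H(x^*,d,u^*)\le\dot H(\tilde x,d,u^*).
$$

Thus $(v(y_k)-v(z))/t_k\to\dot H(x^*,d,u^*)$ along the subsequence. Every sequence $t_k\downarrow0$ has such a subsequence, so $v'(z;d)=\dot H(x^*,d,u^*)$, which is the value of the derived game at $d$. □

The second lemma represents $\phi$ by a game.

**Lemma 2** *Under Assumption 1, $\Lambda$ is nonempty and $S\times\Lambda$ is the saddle set of $\ell(\cdot,\bar y,\cdot)$ on $X\times U$. Moreover, there are $P\subset X$ and $Q\subset U$ such that $(P,Q,\ell)$ is a game whose value equals $\phi$ near $\bar y$ and whose saddle set at $\bar y$ is $S\times\Lambda$.*

*Proof* Choose a compact convex $P\subset X$ with $S\cup\{\xi\}\subset\operatorname{int}P$, for example a small closed neighborhood of the convex hull of $S\cup\{\xi\}$. The function

$$
\gamma(u):=\min_{x\in P}\ \big(\lambda^Tg(x,\bar y)+\mu^Th(x,\bar y)\big)
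$$

is negative on $U\setminus\{0\}$. Indeed, if $\lambda\ne0$, take $x=\xi$. If $\lambda=0$, then by A.3 the affine function $\mu^Th(\cdot,\bar y)$ is nonconstant and vanishes at $\xi\in\operatorname{int}P$. Since $\gamma$ is continuous and positively homogeneous, there is $\delta>0$ with $\gamma(u)\le-\delta\|u\|$ on $U$. Choose $R$ and define $Q$ by

$$
\delta R>\max_Pf(\cdot,\bar y)-\min_Pf(\cdot,\bar y),\qquad Q:=\{u\in U:\|u\|\le R\}.
$$

By A.1 and A.2, $(P,Q,\ell)$ is a game on $N$.

Let $(x,u)$ be one of its saddle points at $\bar y$. Then

$$
f(x,\bar y)=\ell(x,\bar y,0)\le\ell(x,\bar y,u)=\min_P\ell(\cdot,\bar y,u)\le\max_Pf(\cdot,\bar y)-\delta\|u\|,\tag{3}
$$

so $\|u\|<R$. Hence $u$ maximizes the affine function $\ell(x,\bar y,\cdot)$ locally on $U$, and therefore globally. For any $\hat x\in S$, it follows that

$$
\sup_U\ell(x,\bar y,\cdot)=\ell(x,\bar y,u)\le\ell(\hat x,\bar y,u)\le\phi(\bar y).
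$$

By (2), $x\in S\subset\operatorname{int}P$.

Lemma 1(b) now implies that, for all $y$ near $\bar y$, every saddle point $(x,u)$ of the game satisfies $x\in\operatorname{int}P$ and $\|u\|<R$. Local minima of convex functions and local maxima of concave functions are global, so $(x,u)$ is a saddle point on all of $X\times U$. By Proposition 1(a) and (2), the value of the game at $y$ is $\phi(y)$.

In particular, there is a saddle point on $X\times U$ at $\bar y$. By Proposition 1(a) and (2), the saddle set on $X\times U$ is therefore $S\times\Lambda$, and we have just shown that it contains the saddle set of the game. Conversely, every point of $S\times\Lambda$ satisfies (3). It thus lies in $P\times Q$ and is a saddle point of the game. □

Lexicographic smoothness follows by applying Lemma 1 repeatedly.

**Theorem 1** *Under Assumption 1, $\phi$ is L-smooth at $\bar y$. Put*

$$
K(x,d,u):=\nabla_y\ell(x,\bar y,u)^Td.
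$$

*Given $M\in\mathbb R^{n_y\times p}$, let $S_0\times\Lambda_0:=S\times\Lambda$. For $j=1,\dots,p$, let $S_j\times\Lambda_j$ be the saddle set of $K(\cdot,m_j,\cdot)$ on $S_{j-1}\times\Lambda_{j-1}$. These sets are nonempty, compact and convex, and*

$$
\phi^{(j)}_{\bar y,M}(d)=\min_{x\in S_j}\max_{u\in\Lambda_j}K(x,d,u),\qquad j=0,\dots,p,\tag{4}
$$

$$
\phi'(\bar y;M)=\nabla_y\ell(x,\bar y,u)^TM\qquad\text{for every }(x,u)\in S_p\times\Lambda_p.\tag{5}
$$

*Proof* By Lemmata 1 and 2, $\phi$ is Lipschitz continuous near $\bar y$, and $(S_0,\Lambda_0,K)$ is a game with value $\phi'(\bar y;\cdot)$. Since $K$ is linear in $d$, the derived game of $(S_{j-1},\Lambda_{j-1},K)$ at $m_j$ is $(S_j,\Lambda_j,K)$. Lemma 1(c) and induction give (4), and hence L-smoothness.

A point $(x,u)\in S_p\times\Lambda_p$ lies in every $S_j\times\Lambda_j$. It therefore satisfies $K(x,m_j,u)=\phi^{(j-1)}_{\bar y,M}(m_j)$ for $j=1,\dots,p$, which is (5). □

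It remains to write these formulas as the LPs of [15]. Fix $\hat x\in S$, and let $I:=\{i:g_i(\hat x,\bar y)=0\}$. Evaluating all derivatives at $(\hat x,\bar y)$, set $a:=\nabla_xf$ and $b:=\nabla_yf$. Let $J$ and $-G$ be the Jacobians of $(g_I,h)$ with respect to $x$ and $y$, respectively. The linearized program [15, (11)] is

$$
\psi(d):=\min_w\{a^Tw:\ Jw\le Gd\text{ in the rows of }g_I,\quad Jw=Gd\text{ in the rows of }h\}.
$$

Splitting $w$ into nonnegative parts and adding slack variables gives the standard form

$$
\psi(d)=\min\{c^Ts:As=Gd,\ s\ge0\},\qquad A:=[\,J\ \ {-J}\ \ Z\,],\quad c:=(a,-a,0),
$$

where $Z$ consists of the identity columns belonging to the rows of $g_I$. Define

$$
E_0:=\{\eta:A^T\eta\le c\},\qquad E_j:=\operatorname*{arg\,max}_{\eta\in E_{j-1}}\ \eta^TGm_j,\quad j=1,\dots,p.
$$

**Theorem 2** (Song and Barton [15, Theorems 1 and 2]) *Suppose that Assumption 1 holds with $S=\{\hat x\}$. Then $\phi$ is L-smooth at $\bar y$. For every $M\in\mathbb R^{n_y\times p}$, with $M':=[m_2\ \cdots\ m_p]$, the sets $E_j$ are nonempty, and for all $d\in\mathbb R^{n_y}$,*

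$$
\phi'(\bar y;d)=b^Td+\psi(d),\tag{6}
$$

$$
\phi^{(j)}_{\bar y,M}(d)=b^Td+\psi^{(j-1)}_{m_1,M'}(d)=b^Td+\max_{\eta\in E_j}\eta^TGd,\qquad j=1,\dots,p.\tag{7}
$$

*Moreover, for every $\eta\in E_p$,*

$$
\phi'(\bar y;M)=(b^T+\eta^TG)M=\big[\,\phi'(\bar y;m_1)\quad(b^T+\eta^TG)M'\,\big].\tag{8}
$$

*Proof* L-smoothness was proved in Theorem 1. By Lemma 2, $u\in\Lambda$ exactly when $(\hat x,u)$ is a saddle point on $X\times U$ at $\bar y$. Since $\hat x$ is feasible, $X$ is open and $\ell$ is convex in $x$, this means

$$
\lambda_I\ge0,\qquad\lambda_i=0\ \ (i\notin I),\qquad a+J^T(\lambda_I,\mu)=0.
$$

On the other hand, $A^T\eta\le c$ says that $J^T\eta=a$ and $\eta_I\le0$. Thus $u\mapsto\eta:=-(\lambda_I,\mu)$ is a bijection from $\Lambda$ onto $E_0$, and

$$
K(\hat x,d,u)=b^Td+\eta^TGd.
$$

As $S=\{\hat x\}$, the set $\Lambda_j$ consists of the maximizers of $K(\hat x,m_j,\cdot)$ on $\Lambda_{j-1}$. The bijection therefore maps $\Lambda_j$ onto $E_j$. Now (5) becomes (8), and (4) becomes

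$$
\phi^{(j)}_{\bar y,M}(d)=b^Td+\max_{\eta\in E_j}\eta^TGd,\qquad j=0,\dots,p.
$$

For $j=0$, Proposition 2 identifies the maximum with $\psi(d)$, which proves (6). Taking directional derivatives of (6) successively at $m_1,\dots,m_j$ gives the remaining equality in (7). □

**Remark 1** The set $E_j$ is obtained from $E_{j-1}$ by adding one inequality, namely that $\eta^TGm_j$ be at least its maximum over $E_{j-1}$. The LPs in (7) are thus exactly those of [15, (14)]. For $p\ge2$, the set $E_p$ is the one denoted there by $D^{(p-2)}_{m_1,M'}$, and (8) is [15, (18)].

**Remark 2** Theorem 1 covers functions that (6) cannot describe. Minimizing $x_2+y_1x_1$ subject to $-1\le x_1\le1$ and $x_2\ge\pm y_2$ gives $\phi(y)=|y_2|-|y_1|$. Assumption 1 holds at $\bar y=0$, with $S=[-1,1]\times\{0\}$. Here $\phi'(0;\cdot)$ is not convex, whereas the right-hand side of (6) is convex for every choice of $\hat x$.

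### 3.2 Joint convexity

When the data are jointly convex, any optimal solution can be used to build the LPs.

**Corollary 1** (cf. [15, Theorem 3]) *Suppose that Assumption 1 holds, that $N$ is convex, and that $f$ and the components of $g$ and $h$ are convex on $X\times N$. Then (6)–(8) hold for every $\hat x\in S$.*

*Proof* The proof of Theorem 2 applies unchanged if $K(x,d,u)$ is independent of $x\in S$ for each $u\in\Lambda$. Fix such a $u$. At $\bar y$, the summands of $\ell$ are convex in $x$ and their sum is constant on $S$, so each is affine on $S$.

Consequently, each function $F$ among $f$, $\lambda_ig_i$ and $h_i$ is convex on $X\times N$ and affine on $S\times\{\bar y\}$. Take two points of the latter set, and let $T$ be the affine function tangent to $F$ at their midpoint. Then $F-T$ is nonnegative and vanishes at both points, so $\nabla F=\nabla T$ at both. Hence $\nabla_y\ell(\cdot,\bar y,u)$ is constant on $S$. □

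The hypotheses of [15, Assumption 2] imply A.4, because $S$ is nonempty and bounded by their Condition III.2 and closed by their Condition I.3.

### 3.3 Linear programs with a parameterized objective

Suppose instead that $\phi(y)=\min_{x\in P}q(y)^Tx$, where $P$ is a nonempty compact polyhedron and $q$ is continuously differentiable near $\bar y$. Then $\phi$ is already the value of a game, with $Q$ a single point. Lemma 2 is not needed, and the induction in Theorem 1 shows that $\phi$ is L-smooth at $\bar y$.

Explicitly, let $C$ be the Jacobian of $q$ at $\bar y$, let $S_0$ be the solution set at $\bar y$, and let $S_j:=\operatorname*{arg\,min}_{x\in S_{j-1}}x^TCm_j$. Then

$$
\phi^{(j)}_{\bar y,M}(d)=\min_{x\in S_j}x^TCd,\qquad\phi'(\bar y;M)=x^TCM\quad\text{for every }x\in S_p.
$$

These are the derivative formulas of [15, Theorem 4], where "arg max" in (23) and (24) should be read as "arg min".

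## 4 Conclusions and future work

The theorem of Song and Barton follows from two facts: the optimal value is locally the value of a compact convex–concave game, and such values are closed under directional differentiation. For continuously differentiable data as in A.1 and A.2, L-smoothness requires only the strong Slater conditions and a nonempty compact solution set, both at the reference parameter.

With a unique solution or jointly convex data, the derived games reduce to LPs. In general, evaluating (5) involves saddle-point problems over nested solution sets. We have not proposed an efficient way to represent these sets, and finding one would turn Theorem 1 into a numerical method.
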